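# The Price of Color-blindness in Chromatic Correlation Clustering Lies Between 13/7 and 29/14

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chromatic Correlation Clustering (CCC) asks for a partition of an edge-colored graph into clusters that resemble monochromatic cliques. Klodt et al. [KDD 2021] showed that `Pivot` is a 3-approximation for CCC although it is *color-blind*: it fixes the partition before it looks at any color. We study how far this guarantee can be improved by algorithms of the same kind.

Our main result is an unconditional lower bound. No color-blind algorithm, even with randomization and unlimited time, has a ratio below $13/7\approx1.857$. The bound survives if the algorithm may propose $2^{o(n)}$ partitions of the $n$ vertices and then use the colors to select one. Hence the ratio 1.64, which is known for algorithms that read the colors, cannot be reached color-blind.

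We also show that the lower bound is within 12% of the truth, by giving a randomized color-blind algorithm with expected ratio $29/14\approx2.071$. This algorithm takes exponential time. In contrast, replacing `Pivot` by an exact solver for the uncolored problem leaves the ratio at exactly 3. All results extend to the single-satisfy multi-label model.

**KEYWORDS:** correlation clustering, edge-labeled graphs, lower bounds

## 1 INTRODUCTION

Correlation Clustering (CC) groups objects that are given with a pairwise similarity relation. In many networks the similarities come in several kinds, and a useful cluster should be held together by one kind. Bonchi et al. [4] introduced Chromatic Correlation Clustering (CCC) for this situation, representing the kinds as edge colors.

Klodt et al. [9] found that much can be done without the colors. If the `Pivot` algorithm of Ailon et al. [1] is run on the uncolored graph and each cluster then receives its most frequent color, the result is a 3-approximation in expectation. Thus every graph has a single random partition that is good for all of its colorings. This is useful when the labels are expensive, arrive late, or differ between users of the same network.

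The later improvements of the ratio [7, 10, 11] all use the colors to form the clusters. We ask whether they have to, and what is lost by not doing so.

### 1.1 Problem Statement

An instance consists of a graph $G=(V,E)$ with $n$ vertices and a coloring $col$ of its edges. A solution partitions $V$ into clusters and gives each cluster a color. Its *disagreements* are the non-edges inside clusters, the edges between clusters, and the edges inside a cluster whose color differs from that of the cluster.

For a partition $P$, let $\mathrm{cost}(P,col)$ be the number of disagreements when every cluster receives its best color, and let $\mathrm{opt}(col)=\min_P\mathrm{cost}(P,col)$. We write $d(P)$ for the CC cost of $P$, which counts only the first two types of disagreement, and $e(C)$ for the number of edges inside $C\subseteq V$.

An algorithm is *color-blind* if the distribution of its output $P$ depends only on $(V,E)$. It has ratio $\rho$ if $\mathrm E[\mathrm{cost}(P,col)]\le\rho\cdot\mathrm{opt}(col)$ on every instance. The *price of color-blindness* $\rho^*$ is the infimum of the ratios of color-blind algorithms, with no limit on the running time or on the number of colors. The theorem of Klodt et al. gives $\rho^*\le3$.

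### 1.2 Our Results

We prove that
$$\frac{13}{7}\le\rho^*\le\frac{29}{14}.$$

The lower bound (Theorem 2.1) uses a graph made of eight cliques. For every $\varepsilon>0$, the bound $13/7-\varepsilon$ already holds when the degree and the number of colors are bounded in terms of $\varepsilon$. It also holds with high probability against exponentially long lists of partitions (Theorem 2.3). So it cannot be avoided by running a color-blind algorithm polynomially often and keeping the best result.

The upper bound (Theorem 3.1) is attained in time $2^{O(n\log n)}$. It shows that the factor 3 is not forced by the lack of color information, and that no construction can raise our lower bound by more than a factor $29/26$.

The improvement does not come from solving the uncolored problem more accurately. An exact CC solver, run color-blind, has ratio exactly 3 (Theorem 4.1). Finally, all these statements hold in the multi-label model of [9] (Theorem 5.1).

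### 1.3 Related Work

Anava et al. [2] gave the first constant-factor approximations for CCC. After the ratio 3 of Klodt et al. [9], Xiu et al. [11] obtained 2.5 by LP rounding. Fan et al. [7] obtained 2.15 and proved a lower bound of 2.11 for their rounding framework. Lee et al. [10] reached 1.64 with a chromatic cluster LP. The algorithms of [7, 10, 11] read the colors, and the lower bound of [7] does not concern color-blind algorithms. We know of no published lower bound for the class of all color-blind algorithms, and of no published upper bound on $\rho^*$ below 3.

For CC, Cao et al. [5] introduced the cluster LP. Its rounding was improved by García-Soriano and Schohn [8] and by Azizeddin and Kipouridis [3], who obtain a ratio slightly below $4/3$.

Our upper bound borrows several ideas from the CC literature. The analysis by triples is due to Ailon et al. [1], who also combined pivoting with the choice of an input clustering in consensus clustering. Combining two roundings through budgets on pairs follows [5, 6]. Our pivot step samples a cluster for the pivot, keeps further neighbors with a probability depending on their distance, and treats non-neighbors independently, as does the rule in [8]. We apply these tools to a distribution of hidden optimal solutions, and we must also pay for the edges that receive a wrong color.

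## 2 A LOWER BOUND OF 13/7

For $m\ge1$, the graph $H_m$ has eight *blocks* $B_i^+,B_i^-$, $i\in\{1,2,3,4\}$, with $m$ vertices each. The vertices of each block are numbered $1,\dots,m$. We call $B_i^+$ and $B_i^-$ *opposite*. Two vertices are adjacent unless they lie in opposite blocks, so $H_m$ has $28m^2-4m$ edges.

If all edges have the same color, then one large cluster is cheap. But $H_m$ can also be split into two cliques in eight ways, and the colors may favor any one of them. A color-blind algorithm cannot tell these cases apart.

**Theorem 2.1.** *Every color-blind algorithm has ratio at least $\frac{13}7-\frac9{7m}$ on the colorings of $H_m$ with at most $m+2$ colors. Hence $\rho^*\ge13/7$.*

*Proof.* Following Yao's principle, we choose the coloring at random.

- With probability $1/3$, all edges are red.
- With probability $2/3$, choose $\sigma\in\{+,-\}^4$ uniformly and let $S=\bigcup_iB_i^{\sigma_i}$. Edges inside $S$ are red and edges inside $V\setminus S$ are blue. An edge between $S$ and $V\setminus S$ whose ends have numbers $a$ and $b$ gets the *auxiliary* color $(a+b)\bmod m$.

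In the first case, the partition $\{V\}$ costs $4m^2$. In the second, $\{S,V\setminus S\}$ costs $12m^2$. Therefore
$$\mathrm E[\mathrm{opt}(col)]\le\tfrac{28}3m^2.\tag{1}$$

**Lemma 2.2.** *Every fixed partition $P$ of $H_m$ satisfies $\mathrm E[\mathrm{cost}(P,col)]\ge\frac{52}3m^2-12m$.*

*Proof.* Define the *gain* of a cluster as the number of its edges of the most frequent color minus the number of its non-edges. The cost of $P$ is $|E|$ minus the total gain.

Suppose a cluster $C$ contains $z_i^\pm m$ vertices of $B_i^\pm$. Put
$$s=\sum_i(z_i^++z_i^-),\qquad s_\sigma=\sum_iz_i^{\sigma_i},\qquad q=\sum_iz_i^+z_i^-.$$
Then $C$ has $qm^2$ non-edges. In the first case it has at most $(s^2/2-q)m^2$ red edges. In the second case, neither red nor blue appears on more than $\max(s_\sigma,s_{-\sigma})^2m^2/2$ of its edges. A vertex meets at most three edges of each auxiliary color, so such a color appears at most $3|C|/2$ times in $C$. The expected gain of $C$ is thus at most $f(C)m^2+|C|$, where
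$$f(C)=\frac{s^2}6+\frac13\,\mathrm E_\sigma\big[\max(s_\sigma,s_{-\sigma})^2\big]-\frac43q.$$
It suffices to show $\sum_{C\in P}f(C)\le32/3$, since the expected cost is then at least $28m^2-4m-\frac{32}3m^2-8m$.

The fractions of one block that lie in the different clusters form a point of a simplex. With the other blocks fixed, $\sum_Cf(C)$ is convex in this point, because $s$, $s_\sigma$ and $q$ are affine in it. So the whole block can be moved into one cluster without decreasing the sum. Doing this for each block in turn, we may assume that all clusters are unions of blocks.

Let $C$ consist of $j$ opposite pairs and $l$ further blocks, so that $j+l\le4$, $s=2j+l$ and $q=j$. Then $\max(s_\sigma,s_{-\sigma})=j+\max(h,l-h)$, where $h$ is the number of heads in $l$ fair coin flips. This gives the following values of $12f(C)-16s$.

| | $j=0$ | $j=1$ | $j=2$ | $j=3$ | $j=4$ |
|---|---|---|---|---|---|
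| $l=0$ | 0 | −36 | −48 | −36 | 0 |
| $l=1$ | −10 | −30 | −26 | 2 | |
| $l=2$ | −14 | −22 | −6 | | |
| $l=3$ | −9 | −3 | | | |
| $l=4$ | 0 | | | | |

The only positive entry belongs to a cluster of seven blocks. If it occurs, the eighth block forms a cluster by itself and contributes $-10$. Hence the entries of the clusters of $P$ sum to at most 0. Their values of $s$ sum to 8, so $12\sum_Cf(C)\le128$. □

The output of a color-blind algorithm is independent of the coloring, so Lemma 2.2 also bounds its expected cost. By (1), its ratio $\rho$ satisfies $\frac{52}3m^2-12m\le\rho\cdot\frac{28}3m^2$, which is the claim. □

Taking disjoint copies makes the bound robust.

**Theorem 2.3.** *For every $\varepsilon\in(0,1)$ there are $m$, $\delta>0$, and arbitrarily large graphs of maximum degree below $8m$ with the following property. Suppose a randomized algorithm outputs at most $2^{\delta n}$ partitions without seeing the colors. Then, for some coloring with at most $m+2$ colors, the probability that any of them costs at most $(13/7-\varepsilon)\,\mathrm{opt}$ is at most $2^{-\delta n}$.*

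*Proof.* Choose $\eta>0$ with $\frac{52}3-2\eta>(\frac{13}7-\varepsilon)(\frac{28}3+\eta)$, and choose $m\ge12/\eta$. Take $t$ disjoint copies of $H_m$, so $n=8mt$, and color them independently as above. Define $\delta$ by $2^{-3\delta n}=\exp(-\eta^2t/512)$. This value does not depend on $t$, and we take $t$ so large that $\delta n\ge1$.

Fix a partition $P$. Splitting its clusters along the copies does not increase its cost. The cost is therefore at least a sum of $t$ independent variables in $[0,32m^2]$, each with mean at least $(\frac{52}3-\eta)m^2$ by Lemma 2.2. Hoeffding's inequality gives
$$\Pr\big[\mathrm{cost}(P,col)<(\tfrac{52}3-2\eta)m^2t\big]\le2^{-3\delta n}.$$
In the same way, (1) gives $\Pr[\mathrm{opt}(col)>(\frac{28}3+\eta)m^2t]\le2^{-3\delta n}$.

A fixed list therefore succeeds with probability at most $(2^{\delta n}+1)2^{-3\delta n}\le2^{-\delta n}$. The same holds for a random list that is independent of the coloring, and averaging yields one coloring as claimed. □

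An algorithm that receives $k$ bits of information about the colors has at most $2^k$ possible outputs once its coins are fixed. So any constant ratio below $13/7$ requires $\Omega(n)$ such bits before the partition is chosen, however these bits are computed.

## 3 A COLOR-BLIND 29/14-APPROXIMATION

Klodt et al. [9] analyze `Pivot` by letting each cluster inherit its color from a cluster of an optimal solution. We turn this device into a game without colors. For partitions $P$ and $R$, define
$$d(P\mid R)=d(P)+\sum_{C\in P}\Big(e(C)-\max_{K\in R}e(C\cap K)\Big).$$

Suppose that $a$ edges and $b$ non-edges are joined by $P$ and separated by $R$. Then
$$d(P\mid R)\le d(P)+a+\tfrac12(a+b).\tag{2}$$
Indeed, let $R$ divide $C\in P$ into parts of sizes $s_1\ge s_2\ge\cdots$. An edge of $C$ that is not inside the first part is either separated by $R$ or lies inside another part. The latter edges number at most $\sum_{i\ge2}\binom{s_i}2\le\frac12\sum_{i\ge2}s_1s_i$, which is at most half the number of pairs of $C$ separated by $R$.

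**Theorem 3.1.** *Every graph has a distribution over partitions $P$ such that $\mathrm E[\mathrm{cost}(P,col)]\le\frac{29}{14}\mathrm{opt}(col)$ for every coloring. It can be computed from the uncolored graph in time $2^{O(n\log n)}$. Hence $\rho^*\le29/14$.*

*Proof.* First we remove the colors.

**Lemma 3.2.** *Let $\rho\ge1$. If a random partition $P$ satisfies $\mathrm E[d(P\mid R)]\le\rho\,d(R)$ for every partition $R$, then $\mathrm E[\mathrm{cost}(P,col)]\le\rho\cdot\mathrm{opt}(col)$ for every coloring.*

*Proof.* Let $R$ be the partition of an optimal solution. This solution has $\mathrm{opt}(col)-d(R)$ color disagreements. Give each $C\in P$ the color of a cluster $K\in R$ that maximizes $e(C\cap K)$. An edge inside $C\cap K$ then disagrees only if it is a color disagreement of the optimal solution. So $\mathrm{cost}(P,col)\le d(P\mid R)+\mathrm{opt}(col)-d(R)$. Take expectations and use $d(R)\le\mathrm{opt}(col)$. □

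Consider the finite zero-sum game in which one player chooses $P$, the other chooses $R$, and the first pays $d(P\mid R)-\frac{29}{14}d(R)$. Each player has at most $n^n$ strategies, so linear programming finds an optimal mixed strategy within the stated time. By Lemma 3.2, it remains to show that the value of the game is at most 0.

By the minimax theorem, we may fix a distribution $\mu$ for $R$. We must then find a random partition $P$, independent of $R$, with $\mathrm E[d(P\mid R)]\le\frac{29}{14}\mathrm E[d(R)]$. Let $x_{uv}$ be the probability that $R\sim\mu$ separates $u$ and $v$, and let $y_{uv}=1-x_{uv}$. Thus
$$\mathrm E[d(R)]=\sum_{uv\in E}x_{uv}+\sum_{uv\notin E}y_{uv}.$$

We combine two candidates. The first, $P_1$, is an independent sample from $\mu$. A pair $uv$ is joined by $P_1$ and separated by $R$ with probability $x_{uv}y_{uv}$, so (2) gives
$$\mathrm E[d(P_1\mid R)]\le\sum_{uv\in E}\frac{5x_{uv}-3x_{uv}^2}2+\sum_{uv\notin E}\frac{3y_{uv}-y_{uv}^2}2.\tag{3}$$

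This bound is too weak only on edges that $R$ rarely cuts, and pivoting handles those well. The second candidate, $P_2$, is the output of Algorithm 1 with
$$r(x)=\max\Big(0,\frac{5x-1}4\Big),\qquad g(y)=\min\Big(1,\frac{4y}3\Big).$$
Note that $r(x)\le x$ on $[0,1]$, and that a neighbor $u$ of the pivot $w$ is dropped with probability exactly $r(x_{wu})$.

> **Algorithm 1: Trimmed Pivot**
>
> **Data:** A graph $(V,E)$ and a distribution $\mu$ over partitions of $V$.
> **Result:** A partition $P_2$.
>
> Set $W\leftarrow V$. While $W\ne\emptyset$:
>
> 1. Pick $w\in W$ uniformly and draw a fresh sample $R'\sim\mu$.
> 2. *Drop* each neighbor $u\in W$ of $w$ that $R'$ separates from $w$, independently with probability $r(x_{wu})/x_{wu}$.
> 3. Let $C$ consist of $w$ and its neighbors in $W$ that were not dropped.
> 4. Add each non-neighbor $u\in W\setminus\{w\}$ to $C$, independently with probability $g(y_{wu})$.
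> 5. Output $C$ as a cluster and each dropped vertex as a singleton. Remove all these vertices from $W$.

Give each edge the *budget* $b^+(x_{uv})$ and each non-edge the budget $b^-(y_{uv})$, where
$$b^+(x)=\tfrac32x+2x^2,\qquad b^-(y)=\tfrac{17}6y+\tfrac23y^2.$$

**Lemma 3.3.** *$\mathrm E[d(P_2\mid R)]$ is at most the sum of all budgets.*

*Proof.* We use two inequalities on $[0,1]$:
$$(1-x)\,r(x)\le x^2,\qquad 2g(y)\le b^-(y).\tag{4}$$
The first follows from $4x^2-(1-x)(5x-1)=(3x-1)^2$, and the second from $8/3\le17/6$.

A pair is *decided* in the first iteration that removes one of its vertices. Let $w$ and $C$ be the pivot and the cluster of that iteration. The pair then releases its budget and may be charged 1:

- A non-edge is charged if both ends lie in $C$.
- An edge is charged unless both ends lie in $C\cap K$, where $K$ is the cluster of $w$ in $R$.

The total charge is at least $d(P_2\mid R)$. Every pair is decided exactly once. So it suffices to show, for every $W$, that the expected charge in the next iteration is at most the expected released budget. Since $R$ is independent of the run, it still has distribution $\mu$ given $W$.

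First consider a pair $wu$ that contains the pivot. It is always decided. If it is an edge and $x=x_{wu}$, its expected charge is $x+(1-x)r(x)\le x+x^2\le b^+(x)$. Otherwise its expected charge is $g(y_{wu})\le b^-(y_{wu})$.

We group the remaining terms by triples $T\subseteq W$. For each of the three pivots in $T$, we count the expected charge and the expected released budget of the other two vertices as a pair. Since the pivot is uniform, it is enough to compare these two sums for each $T$. Let $\tau$ be the probability that $T$ lies in one cluster of $R$. Note that $\tau\le y_{uv}$ for every pair $uv$ in $T$.

**Case 1: $T$ has three edges.** All three budgets are released. For the pivot $w$, the expected charge of $uv$ is at most
$$1-\tau+\tau\big(r(x_{wu})+r(x_{wv})\big)\le1-\tau+x_{wu}^2+x_{wv}^2,$$
by (4). A partition that splits $T$ separates at least two of its pairs, so $2(1-\tau)\le\sum x$, where the sum is over the pairs of $T$. The total charge is therefore at most $\frac32\sum x+2\sum x^2$, which is the total budget.

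**Case 2: $T$ has exactly two edges, $wu$ and $wv$.** Again all three budgets are released. Put
$$X=x_{wu}+x_{wv},\qquad D=r(x_{wu})+r(x_{wv}),\qquad y=y_{uv}.$$
By inclusion–exclusion, $R'$ separates $w$ from both $u$ and $v$ with probability $X-(1-\tau)$. In particular, $X\ge1-\tau$.

For the pivot $w$, the non-edge $uv$ is charged if neither end is dropped. This has probability at most $1-D+(X-1+\tau)$. For the pivot $u$, the edge $wv$ escapes its charge if $w$ is kept, $v$ is added, and $T$ lies in one cluster of $R$. These events are independent, so the expected charge is $1-(1-r(x_{wu}))\,g(y)\,\tau$. The pivot $v$ is symmetric.

The two edge budgets sum to at least $\frac32X+X^2$. Hence budget minus charge is at least
$$\tfrac12X+X^2+b^-(y)-2-\tau+D+(2-D)\,\tau g(y).$$
We lower this expression in three steps.

1. It is nondecreasing in $y$, since $D\le2$. Replace $y$ by $\tau$.
2. The coefficient of $D$ is now $1-\tau g(\tau)\ge0$. Replace $D$ by its lower bound $(5X-2)/4$.
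3. The result is increasing in $X\ge0$. Replace $X$ by $1-\tau$.

What remains is
$$\tfrac1{12}\big(3-23\tau+20\tau^2+15\tau(1+\tau)g(\tau)\big).$$
For $\tau\ge3/4$, the bracket equals $3-8\tau+35\tau^2>0$. For $\tau\le3/4$, it equals
$$3-23\tau+40\tau^2+20\tau^3=\tfrac54\tau(4\tau-1)^2+\big(3-\tfrac{97}4\tau+50\tau^2\big).$$
The last quadratic is positive because $(97/4)^2<600$.

**Case 3: $T$ has exactly one edge, $uv$.** Put $g_1=g(y_{wu})$ and $g_2=g(y_{wv})$. The pivots $u$, $v$ and $w$ cause expected charges of at most $g_1$, $g_2$ and $g_1+g_2$, respectively. The pivots $u$ and $v$ release the budgets of the two non-edges. By (4), these sum to at least $2g_1+2g_2$.

**Case 4: $T$ has no edge.** Let $g_1,g_2,g_3$ be the values of $g(y)$ on its three pairs. The total charge is $g_1g_2+g_1g_3+g_2g_3$. The third pair is decided with probability at least $(g_1+g_2)/2$, so by (4) it releases at least $(g_1+g_2)g_3$ in expectation. Summing over the three pairs gives twice the charge. □

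Now let $P=P_1$ with probability $4/7$ and $P=P_2$ otherwise. By (3) and Lemma 3.3, $\mathrm E[d(P\mid R)]$ is at most a sum in which each edge contributes
$$\tfrac47\cdot\tfrac{5x-3x^2}2+\tfrac37\,b^+(x)=\tfrac{29}{14}x$$
and each non-edge contributes
$$\tfrac47\cdot\tfrac{3y-y^2}2+\tfrac37\,b^-(y)=\tfrac{29}{14}y.$$
This sum is $\frac{29}{14}\mathrm E[d(R)]$, which proves the theorem. □

The theorem also gives a counterpart to Theorem 2.3.

**Corollary 3.4.** *For $\varepsilon\in(0,1)$, every graph has a list of $O(\varepsilon^{-1}n\log n)$ partitions that contains a $(1+\varepsilon)\frac{29}{14}$-approximation for every coloring.*

*Proof.* Sample the list independently from the optimal strategy of the game. For fixed $R$, Markov's inequality shows that a sample violates $d(P\mid R)\le(1+\varepsilon)\frac{29}{14}d(R)$ with probability at most $1/(1+\varepsilon)$. By a union bound over the at most $n^n$ partitions $R$, some list of the stated length contains a suitable $P$ for each $R$. The inequality in the proof of Lemma 3.2 then gives the claim. □

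## 4 EXACT CORRELATION CLUSTERING DOES NOT HELP

The most direct attempt to improve the result of [9] is to replace `Pivot` by a better CC algorithm. Accuracy for CC alone is not enough.

**Theorem 4.1.** *Every color-blind algorithm that returns an optimal CC partition has ratio exactly 3.*

*Proof.* Let $P$ minimize $d$, let $R$ be any partition, and define $a$ and $b$ as in (2). The common refinement of $P$ and $R$ has CC cost $d(P)+a-b$, so $b\le a$. Moreover, $a\le d(R)$ and $d(P)\le d(R)$. By (2) we get $d(P\mid R)\le3d(R)$, and Lemma 3.2 gives the upper bound.

For the lower bound, let $m\ge3$ be odd. Join two cliques $A$ and $B$ of size $m$ by an $\frac{m+1}2$-regular bipartite graph. Let $M$ be the $A\times B$ matrix with entries $1$ for edges and $-1$ for non-edges. All its row and column sums are 1, and its Frobenius norm is $m$.

We claim that $\{V\}$ is the unique optimal CC partition. Let $\emptyset\ne C\subsetneq V$. Write the indicator vectors of $C\cap A$ and $C\cap B$ as $\alpha\mathbf 1+p$ and $\beta\mathbf 1+q$, where $p$ and $q$ each sum to zero. The number of edges leaving $C$ minus the number of non-edges leaving $C$ is
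$$m\|p\|^2+m\|q\|^2+\sum_{u\in A,\,v\in B}M_{uv}(\alpha+p_u-\beta-q_v)^2,$$
which equals
$$(m+1)\big(\|p\|^2+\|q\|^2\big)+m(\alpha-\beta)^2-2p^{\mathsf T}Mq.$$
Since $2p^{\mathsf T}Mq\le2m\|p\|\|q\|$, this is at least $\|p\|^2+\|q\|^2+m(\alpha-\beta)^2>0$. For $P\ne\{V\}$, the difference $d(P)-d(\{V\})$ is half the sum of these quantities over $C\in P$. This proves the claim.

Color $A$ red and $B$ blue, and give every other edge its own color. Then $\{V\}$ costs $\binom{2m}2-\binom m2=m(3m-1)/2$, while $\{A,B\}$ costs $m(m+1)/2$. The quotient tends to 3. □

## 5 THE MULTI-LABEL MODEL

In the single-satisfy model of Klodt et al. [9], each edge carries a set of colors. An edge inside a cluster agrees if the color of the cluster belongs to its set.

**Theorem 5.1.** *Theorems 2.1, 2.3, 3.1 and 4.1 and Corollary 3.4 hold in the single-satisfy model.*

*Proof.* The lower bounds apply because sets of size one are allowed. The upper bounds use the colors only in the proof of Lemma 3.2. There we need that an edge agrees in our solution if it agrees in the optimal solution and lies inside a cluster of the same color in ours. This remains true for sets of colors. □

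## 6 FURTHER WORK

Our bounds do not meet, and the exact value of $\rho^*$ remains open. We suspect that it is closer to $13/7$, since the proof of Lemma 3.3 treats each triple separately and ignores how triples of different types must occur together. We also leave open whether the ratio $29/14$ can be reached color-blind in polynomial time. Finally, our lower bound approaches $13/7$ only as the number of colors grows, and the price for two or three colors may be smaller.
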